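# Minimax estimates of Kaniadakis entropy when other entropies are known

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nearest neighbor estimator of the Kaniadakis entropy $HK_\alpha(f)$ proposed by Dănilă-Cernat takes the exact value of $E[f(X)^{-\alpha}]$ as an input. We determine how much any estimator can gain from information of this kind. The densities are $s$-Hölder on $[0,1]^p$, with a large enough Hölder radius and with values in $[a,b]$, where $0<a<1<b$. The statistician receives $n$ observations and $m$ exact values $\int f^{q_i}$. The orders $q_i\ne0,1$ are distinct, bounded and independent of the sample, and $m$ is at most a small power of $n$. If $0<\alpha<1$ and $1-\alpha$ is one of the orders, or if $\alpha=0$ (Shannon entropy), then for $s\le p/4$ the minimax root mean square error is, within constant factors,

$$n^{-4s/(4s+p)}\;\frac{\left(\frac14\ln\frac ba\right)^m}{m!}\;\prod_{i=1}^m|1+\alpha-q_i| .$$

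For $s>p/4$ the power of $n$ becomes $n^{-1/2}$ and $m!$ becomes $(m+1)!$. We also find the risk for the orders $2,\dots,m+1$. On this class the value $E[f(X)^{-\alpha}]$ does not improve the rate. If the density may vanish, $0<\alpha<1$ and $s\le1$, it improves the rate by a power of $n$.

**Keywords:** *Kaniadakis entropy, Rényi entropy, oracle, minimax risk, exponential sums.*

## 1 INTRODUCTION

Nearest neighbor estimation of entropy goes back to Kozachenko and Leonenko [13]. In 2008, Leonenko et al. [14] extended it to the integrals $I_q(f)=\int f^q$, which determine the Rényi entropies. Penrose and Yukich [15] corrected the conditions for convergence.

In 2022, Dănilă-Cernat [6] considered the Kaniadakis entropy and stated asymptotic unbiasedness and consistency for a new estimator. That estimator [6, Theorem 4.1] combines a $k^{th}$ nearest neighbor statistic with the number $E[f(X)^{-\alpha}]=I_{1-\alpha}(f)$. This number is not computed from the sample, so it must be supplied by an oracle. In [5], Çadırcı and Zografos gave a nearest neighbor estimator that needs no oracle. We ask how far the best use of this oracle, or of many such oracles, can reduce the error.

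Without an oracle the answer is classical. Bickel and Ritov [3] and Birgé and Massart [4] found the rate $r_n$ defined below for smooth integral functionals. For low smoothness it is attained by the higher order estimators of Kerkyacharian and Picard [12] and Robins et al. [17]. The usual lower bound fails in the presence of an oracle, because one exact value of $I_q$ separates its two hypotheses.

Życzkowski [18] and Harvey et al. [10] recovered the Shannon entropy of a discrete distribution by extrapolating from Rényi entropies. Berrett and Samworth [2] compared estimators with a different oracle, which reveals the values $f(X_i)$. We know of no earlier minimax result that combines a sample with exactly known entropies.

Fix $0\le\alpha<1$. Let $\ln_\alpha^Kt=(t^\alpha-t^{-\alpha})/(2\alpha)$, with $\ln_0^K=\ln$, and put

$$\phi(t)=-t\ln^K_\alpha t,\qquad HK_\alpha(f)=\int\phi(f).$$

For $\alpha>0$ this equals $(I_{1-\alpha}-I_{1+\alpha})/(2\alpha)$. For every $\alpha$,

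$$\phi''(t)=-\tfrac12\left[(1-\alpha)t^{-1-\alpha}+(1+\alpha)t^{-1+\alpha}\right].\tag{1}$$

Let $Q=[0,1]^p$, $s>0$ and $0<a<1<b$. Let $\|\cdot\|_s$ be the Hölder norm formed from the derivatives of order less than $s$. We denote by $\mathcal F$ the set of densities on $Q$ with $a\le f\le b$ and $\|f\|_s\le L$.

Fix a $C^\infty$ density $f_*$ that depends only on $x_1$, is invariant under $x_1\mapsto1-x_1$, and has range $[a,b]$. We assume $L\ge\|f_*\|_s+1$, so that the class uses the whole interval $[a,b]$.

Let $\mathbf q=(q_1,\dots,q_m)$, $m\ge0$, consist of distinct real numbers other than $0$ and $1$. They may depend on $n$. For independent $X_1,\dots,X_n$ with density $f$, define

$$\mathcal R_n(\mathbf q)=\inf_T\sup_{f\in\mathcal F}\Big(E_f\big[T(X_1,\dots,X_n;I_{q_1}(f),\dots,I_{q_m}(f))-HK_\alpha(f)\big]^2\Big)^{1/2}.$$

We use the notation

$$r_n=n^{-\min\left\{\frac12,\frac{4s}{4s+p}\right\}},\qquad d=\begin{cases}2,&s\le p/4,\\1,&s>p/4,\end{cases}\qquad N=(m+2)^2+\sum_i|q_i|,$$

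$$\mathcal E_\kappa(\mathbf q)=\min_{\lambda_0,\dots,\lambda_m}\Big\|\Big(\phi-\lambda_0t-\sum_{i=1}^m\lambda_it^{q_i}\Big)^{(d)}\Big\|_{L^\kappa[a,b]},\qquad\kappa=1,\infty.$$

The constants $c,C,\varepsilon_0,n_0$ are positive and depend only on $\alpha,p,s,a,b,L$, unless stated otherwise. In particular they do not depend on $m$ or $\mathbf q$.

Our main result is that, for $n\ge n_0$ and $N\le n^{\varepsilon_0}$,

$$c\,r_n\,\mathcal E_1(\mathbf q)\le\mathcal R_n(\mathbf q)\le C\,r_n\,\mathcal E_\infty(\mathbf q).\tag{2}$$

Thus the sample and the oracle contribute separate factors to the risk.

Sections 2 and 3 prove the two sides of (2). Sections 4 and 5 show that they match for bounded orders and for consecutive integer orders, and evaluate them. Section 6 shows that the condition $a>0$ cannot be dropped, and Section 7 concludes.

## 2 Construction of the estimator with oracle values

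We subtract from $\phi$ the part that the oracle knows and estimate the remainder. This remainder oscillates, so we first bound its derivatives. Norms of functions of $t$ are taken over $[a,b]$.

**Proposition 2.1**

*For every $\psi$ in the span of $\phi,t,t^{q_1},\dots,t^{q_m}$ and every $j\ge d$,*
$$\|\psi^{(j)}\|_\infty\le C_jN^j\|\psi^{(d)}\|_1 .$$

**Proof**

The Markov–Newman inequality of [1] states that for distinct real $z_0,\dots,z_k$, every $P=\sum c_it^{z_i}$ satisfies
$$\|tP'\|_\infty\le C(a,b)\Big((k+1)^2+\sum|z_i|\Big)\|P\|_\infty .$$
For $j\ge1$, the function $\psi^{(j)}$ has this form, with at most $m+3$ exponents whose absolute values sum to at most $C_jN$. The only exception is the term $\ln t$ when $\alpha=0$ and $j=1$, and it is a limit of $(t^z-1)/z$.

Hence $\|\psi^{(j+1)}\|_\infty\le C_jN\|\psi^{(j)}\|_\infty$. In particular $|\psi^{(d)}|\ge\frac12\|\psi^{(d)}\|_\infty$ on an interval of length $c/N$, so $\|\psi^{(d)}\|_\infty\le CN\|\psi^{(d)}\|_1$. Iterating gives the claim. ∎

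The following construction adapts the expansions of [4, 12] and the truncation of multilinear terms in [17]. We need it in a form that tracks the dependence on each derivative of the functional.

Put $\beta=s/p$, $\gamma=\min(s,1)/(5p)$ and $J=\lceil1/\gamma\rceil$. Split the sample into blocks $0,\dots,J$ of size $n'=\lfloor n/(J+1)\rfloor$.

From block 0 form a histogram with $\asymp\sqrt n$ equal cubes, and clip it to $[a,b]$. Call the result $\tilde f$, and put $\mu=\|\tilde f-f\|_\infty+n^{-\gamma}\le C$. The bias of the histogram is $O(n^{-\min(s,1)/(2p)})$. Bernstein's inequality and a union bound therefore give
$$E\mu^k\le C_kn^{-\gamma k}\qquad(k\ge1).\tag{3}$$

For $K$ a power of $2^p$, divide $Q$ into $K$ equal cubes. Let $\Pi_K$ be the orthogonal projection onto the functions that are polynomials of degree less than $s$ on each cube. Its kernel is bounded by $CK$ and vanishes unless both arguments lie in the same cube. Also $\|f-\Pi_Kf\|_\infty\le CK^{-\beta}$ for $f\in\mathcal F$. For $1\le i\le J$ define

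$$\widehat G_K^{(i)}(x)=\frac1{n'}\sum_{X\in\text{block }i}\Pi_K(x,X)-\tilde f(x),\qquad G_K=\Pi_Kf-\tilde f .$$

We call $\widehat G^{(i)}_K$ and $\widehat G^{(i)}_K-\widehat G^{(i)}_{K/2^p}$ *factors of resolution $K$*. We only use resolutions with $K^{-\beta}\le Cn^{-\gamma}$. Given block 0, the mean of every factor is then bounded by $C\mu$.

**Proposition 2.2**

*Let $Y_1,\dots,Y_j$ be factors from different blocks, with resolutions $K_1\le\dots\le K_j$. Let $w$ be a bounded function determined by block 0. Then*
$$Var\Big(\int wY_1\cdots Y_j\,\Big|\,\text{block }0\Big)\le\frac{C\|w\|_\infty^2}{n}\prod_{i<j}\Big(\frac{K_i}n+\mu^2\Big).$$

**Proof**

Condition on block 0. The covariance function $\Gamma_i(x,x')$ of $Y_i$ is bounded by $C/n$, plus $CK_i/n$ on a set of pairs of measure at most $C/K_i$. Hence $\sup|\Gamma_i|\le CK_i/n$ and $\iint|\Gamma_i|\le C/n$.

Write each $Y_i$ as its mean plus a centered part, and expand the product. Consider the term that takes the centered parts on a nonempty set $A$. By independence, its second moment is at most
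$$C\|w\|_\infty^2\,\mu^{2(j-|A|)}\iint\prod_{i\in A}|\Gamma_i| .$$
Use the integral bound for $i=\max A$ and the supremum bound for the other $i\in A$. The result is at most the stated bound, and there are fewer than $2^J$ terms. ∎

**Proposition 2.3**

*There is $\varepsilon>0$ with the following property. For every $\psi\in C^{J+1}[a,b]$ there is a statistic $T_\psi$ whose root mean square error for $\int\psi(f)$ is, uniformly on $\mathcal F$, at most*
$$C\Big(n^{-1/2}\|\psi'\|_\infty+n^{-\frac{4s}{4s+p}}\|\psi''\|_\infty+n^{-\varepsilon/2}r_n\max_{2\le j\le J+1}\|\psi^{(j)}\|_\infty\Big).$$

**Proof**

Choose $0<\varepsilon\le\gamma/(1+2\beta)$ so small that $n^{3\beta\varepsilon}r_n^{2\beta}\le n^{-\varepsilon}$. Choose resolutions
$$K_0\asymp n^{1-\varepsilon},\qquad K'\asymp n^{2/(4\beta+1)},\qquad\bar K\asymp n^{2+1/\beta}.$$

With $w_j=\psi^{(j)}(\tilde f)/j!$, Taylor's formula gives
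$$\int\psi(f)=\sum_{j=0}^J\int w_j(f-\tilde f)^j+O\big(\|\psi^{(J+1)}\|_\infty\mu^{J+1}\big).$$
By (3), the remainder has $L^2$ norm at most $C\|\psi^{(J+1)}\|_\infty/n$. The term $j=0$ is a statistic. For $j\ge1$, replacing $f-\tilde f$ by $G_{\bar K}$ costs at most $C\|w_j\|_\infty/n$. We estimate each $\int w_jG_{\bar K}^j$ separately, and $T_\psi$ is the sum.

*The term $j=1$.* Use $\int w_1\widehat G^{(1)}_{\bar K}$. By Proposition 2.2 its error is at most $C\|\psi'\|_\infty n^{-1/2}$.

*The term $j=2$.* Use $\int w_2\,\widehat G^{(1)}_{K'}\big(2\widehat G^{(2)}_{\bar K}-\widehat G^{(2)}_{K'}\big)$. Its conditional bias is $-\int w_2(G_{\bar K}-G_{K'})^2$. Its error is therefore at most
$$C\|\psi''\|_\infty\Big(K'^{-2\beta}+\frac{\sqrt{K'}}n+n^{-1/2-\gamma}\Big)\le C\|\psi''\|_\infty\Big(n^{-\frac{4s}{4s+p}}+n^{-\varepsilon/2}r_n\Big).$$

*The terms $j\ge3$.* Write $G_{\bar K}=\sum_kg_k$, where $g_0=G_{K_0}$ and $g_k=G_{2^{pk}K_0}-G_{2^{p(k-1)}K_0}$ for $k\ge1$. There are $O(\ln n)$ summands, and
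$$\|g_0\|_\infty\le C\mu,\qquad\|g_k\|_\infty\le C(n^{1-\varepsilon}2^{pk})^{-\beta}\quad(k\ge1).$$

Expand $G_{\bar K}^j$ into products $g_{k_1}\cdots g_{k_j}$. Put $W=nr_n^2\ge1$, and keep a product when
$$2^{p(k_1+\dots+k_j-\max k_i)}\le W .$$
Estimate a kept product by the product of the corresponding factors from blocks $1,\dots,j$. This is conditionally unbiased. By Proposition 2.2 and (3), its mean square error is at most
$$C\|w_j\|_\infty^2\,n^{-1}W\,E(n^{-\varepsilon}+\mu^2)^{j-1}\le C\|w_j\|^2_\infty\, r_n^2\,n^{-2\varepsilon}.$$

An omitted product has at least two nonzero indices. Note that $(nW)^{-2\beta}=(nr_n)^{-4\beta}\le r_n$.

- If exactly two indices are nonzero, both satisfy $2^{pk_i}>W$, and some other index is zero. The product is at most $C\mu(n^{1-\varepsilon}W)^{-2\beta}\le C\mu\, n^{2\beta\varepsilon}r_n$.
- If at least three are nonzero, the product is at most $Cn^{-3\beta(1-\varepsilon)}W^{-\beta}\le Cn^{3\beta\varepsilon}r_n^{1+2\beta}$.

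By the choice of $\varepsilon$, both bounds are at most $Cn^{-\varepsilon}r_n$ in $L^2$. Summing over the $O(\ln^Jn)$ products completes the proof. ∎

**Theorem 2.4**

*If $n\ge n_0$ and $N\le n^{\varepsilon_0}$, then $\mathcal R_n(\mathbf q)\le Cr_n\mathcal E_\infty(\mathbf q)$.*

**Proof**

Let $\psi=\phi-\lambda_0t-\sum\lambda_it^{q_i}$ attain $\mathcal E_\infty$, and use the estimator
$$\widehat{HK}_\alpha=\lambda_0+\sum_i\lambda_iI_{q_i}(f)+T_\psi .$$
By Proposition 2.1, $\|\psi^{(j)}\|_\infty\le CN^{J+1}\mathcal E_\infty$ for $d\le j\le J+1$. For small $\varepsilon_0$, the last term in Proposition 2.3 is thus at most $Cr_n\mathcal E_\infty$.

If $d=1$, the first term is $r_n\mathcal E_\infty$. The second is at most $Cr_n\mathcal E_\infty$ for small $\varepsilon_0$, because $4s/(4s+p)>1/2$.

If $d=2$, the coefficient $\lambda_0$ is free, and we choose it so that $\psi'(1)=0$. Then $\|\psi'\|_\infty\le C\|\psi''\|_\infty=C\mathcal E_\infty$, and the first two terms are at most $Cr_n\mathcal E_\infty$. ∎

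## 3 The lower bound for the risk

We need two hypotheses whose oracle values agree exactly. Solving these $m$ equations by perturbation is delicate, since the powers $t^{q_i}$ may be almost linearly dependent. We use a topological argument instead, of the kind used for lower bounds on widths [16]. The random bumps and the $\chi^2$ computation are classical [3, 4].

Assume $\mathcal E_1(\mathbf q)>0$. Then the span $\mathcal V$ of $\phi,t^{q_1},\dots,t^{q_m}$ has dimension $m+1$ and contains no nonzero affine function. Hence
$$\|\psi\|_*=\min_{\lambda_0}\|(\psi-\lambda_0t)^{(d)}\|_1$$
is a norm on $\mathcal V$. Let $S$ be its unit sphere. By Proposition 2.1,
$$\|\psi^{(j)}\|_\infty\le C_jN^j\qquad(\psi\in S,\ j\ge2).\tag{4}$$

**Proposition 3.1**

*Let $n\ge n_0$ and $N\le n^{\varepsilon_0}$. There are finitely supported priors $\pi$ and $\pi_\psi$, $\psi\in S$, on $\mathcal F$, with $\pi$ independent of $\mathbf q$, such that:*

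*(i) For $\Phi\in\mathcal V$, the integral $\int\Phi(f)$ is constant on the support of each prior. Its value under $\pi_\psi$ minus its value under $\pi$, denoted $\Delta_\psi(\Phi)$, is continuous in $\psi$.*

*(ii) The laws of the sample under $\pi$ and $\pi_\psi$ are at total variation distance at most $1/2$.*

*(iii) $\Delta_\psi(\psi)\ge cr_n$.*

**Proof**

Put $\eta=n^{-\gamma}$ and $f_0=(1-\eta)f_*+\eta$. Then $a+c\eta\le f_0\le b-c\eta$ and $\|f_0\|_s\le L-1$. With $c_*=1/\|\partial_1f_*\|_\infty$, a change of variable gives
$$\int_QG(f_*(x))\,dx\ge c_*\int_a^bG(t)\,dt\qquad(G\ge0).\tag{5}$$
Below, $\varepsilon_1$ is a small constant, and $\varepsilon_0$ is so small that $N^{s+3}\eta\to0$.

*The case $d=1$.* Let $g=\psi'(f_0)-\int\psi'(f_0)$. By (4) and (5),
$$\|g\|_2\ge\|g\|_1\ge c_*-CN^2\eta\ge c_*/2,\qquad\|g\|_s\le CN^{s+2}.$$
Let $\pi$ be the point mass at $f_0$, and $\pi_\psi$ the point mass at
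$$f_0+\varepsilon_1n^{-1/2}g/\|g\|_2 .$$
This function lies in $\mathcal F$ because $n^{-1/2}N^{s+2}=o(\eta)$. Property (i) is clear. The $\chi^2$ divergence of one observation is at most $\varepsilon_1^2/(an)$, which gives (ii). Taylor's formula gives (iii):
$$\Delta_\psi(\psi)=\varepsilon_1n^{-1/2}\|g\|_2+O(N^2/n)\ge cn^{-1/2}.$$

*The case $d=2$.* Put $h=1/(2\lceil n^{2/(4s+p)}\rceil)$ and $\delta=\varepsilon_1h^s$. Then $\delta^2\asymp r_n$ and $h+\delta=o(\eta)$.

Divide $Q\cap\{x_1\le1/2\}$ into $h^{-p}/2$ cubes of side $h$, with centers $x^{(k)}$. Fix a smooth nonzero function $\omega$ with $0\le\omega\le1$, supported in $(-\frac12,\frac12)^p$. Put $\omega_k(x)=\omega((x-x^{(k)})/h)$, and let $\bar x$ be the reflection of $x$ in the plane $x_1=1/2$. For $w_k\in[-1,1]$ and signs $\xi_k$, define

$$f_{w,\xi}(x)=f_0(x)+\delta\sum_k\xi_k\sqrt{1+w_k}\,\big(\omega_k(x)-\omega_k(\bar x)\big).$$

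For small $\varepsilon_1$ and large $n$, these functions lie in $\mathcal F$. Give the signs independent uniform laws. The prior $\pi$ uses $w=0$. The prior $\pi_\psi$ uses
$$w_k=\text{the number }2y_k/c_*\text{ clipped to }[-1,1],\qquad y_k=\psi''(f_*(x^{(k)})).$$

Write $b_k=\delta\sqrt{1+w_k}\,\omega_k$. Since $f_0(\bar x)=f_0(x)$,
$$\int\Phi(f_{w,\xi})=\int\Phi(f_0)+\sum_k\int\big[\Phi(f_0+b_k)+\Phi(f_0-b_k)-2\Phi(f_0)\big].\tag{6}$$
The right side does not involve $\xi$ and is continuous in $w$. This proves (i).

For $\Phi=\psi$, by (4), the $k$th term of (6) equals
$$\delta^2h^p\|\omega\|_2^2(1+w_k)\big(y_k+O(N^3\eta)\big).$$
We have $w_ky_k\ge|y_k|-c_*/2$. By (4), (5) and the symmetry of $f_*$, we also have $h^p\sum_k|y_k|\ge c_*/2-CN^3\eta$. Therefore
$$\Delta_\psi(\psi)\ge\delta^2\|\omega\|_2^2\,\big(c_*/4-CN^3\eta\big)\ge cr_n ,$$
which is (iii).

Finally, $\int f_{w,\xi}f_{w,\xi'}/f_0=1+\sum_k\xi_k\xi'_kv_k$, with $0\le v_k\le4\delta^2h^p/a$. The $\chi^2$ divergence of either mixture from $f_0^{\otimes n}$ thus satisfies
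$$1+\chi^2=E\Big(1+\sum_k\xi_k\xi_k'v_k\Big)^n\le\prod_k\cosh(nv_k)\le e^{4n^2\delta^4h^p/a^2}\le e^{4\varepsilon_1^4/a^2}.$$
For small $\varepsilon_1$, both mixtures are within total variation distance $1/4$ of $f_0^{\otimes n}$. This gives (ii). ∎

**Theorem 3.2**

*If $n\ge n_0$ and $N\le n^{\varepsilon_0}$, then $\mathcal R_n(\mathbf q)\ge cr_n\mathcal E_1(\mathbf q)$.*

**Proof**

We may assume $\mathcal E_1>0$. Fix an inner product on $\mathcal V$, and let $v_\psi\in\mathcal V$ represent the linear functional $\Delta_\psi$. By (iii), $\langle v_\psi,\psi\rangle>0$, so the segment from $\psi$ to $v_\psi$ avoids the origin. The continuous map $\psi\mapsto v_\psi/\|v_\psi\|_*$ of $S$ into itself is therefore homotopic to the identity. Hence it is onto.

Consequently, $\Delta_\psi$ points in every direction of the dual space as $\psi$ varies. In particular, there are $\psi\in S$ and $\tau>0$ with
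$$\Delta_\psi(\phi)=\tau,\qquad\Delta_\psi(t^{q_i})=0\quad(1\le i\le m).$$

Let $\lambda$ be the coefficient of $\phi$ in $\psi$. Then $\lambda\tau=\Delta_\psi(\psi)\ge cr_n$, so $\lambda>0$. Also $1=\|\psi\|_*\ge\lambda\mathcal E_1$. Hence $\tau\ge cr_n\mathcal E_1$.

Under $\pi$ and $\pi_\psi$ the oracle gives identical answers, while the entropies differ by $\tau$. By (ii), under one of the two priors any estimator errs by at least $\tau/2$ with probability at least $1/4$. So $\mathcal R_n\ge\tau/4$. ∎

**Remark 3.3**

Suppose each order may be chosen from the earlier answers of the oracle, though not from the sample. Since $\pi$ does not depend on $\mathbf q$, we can apply the proof to the orders requested under $\pi$. The lower bound then holds with the infimum of $\mathcal E_1(\mathbf q)$ over the permitted vectors $\mathbf q$, provided all of them have $N\le n^{\varepsilon_0}$.

**Corollary 3.4**

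*Let $\mathbf q$ be fixed and not contain both $1-\alpha$ and $1+\alpha$. Then $\mathcal R_n(\mathbf q)\asymp r_n$, with constants that depend on $\mathbf q$.*

**Proof**

The second derivatives of the $t^{q_i}$ do not span the function (1), since distinct powers are linearly independent. Hence $\mathcal E_1>0$, and (2) applies. ∎

The case $\mathbf q=(1-\alpha)$ covers the estimator of [6] for every $k$, and every other estimator that uses the same information.

## 4 The risk for bounded orders

Put $\ell=\ln(b/a)$ and $I=[\ln a,\ln b]$. In the variable $u=\ln t$, powers become exponentials. We show that interpolation by exponentials has the same error as polynomial interpolation, within a factor independent of the number of nodes.

**Proposition 4.1**

*Let $z_0,\dots,z_k\in[-\Lambda,\Lambda]$ be distinct, and let $u_1<\dots<u_k$ lie in $I$. Let $v(u)=e^{z_0u}-\sum_{i\ge1}c_ie^{z_iu}$ vanish at these nodes. Then, for $u\in I$,*
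$$|v(u)|=\frac{e^{\sigma}}{k!}\prod_{i=1}^k|z_0-z_i|\,|u-u_i|,\qquad\text{where }|\sigma|\le2\Lambda\ell .$$

**Proof**

The case $k=0$ is clear. We use the Harish-Chandra–Itzykson–Zuber formula [9, 11]. For $z,y\in\mathbb R^k$ and a Haar distributed unitary $k\times k$ matrix $U$,
$$\det[e^{z_iy_j}]=\frac{\prod_{i<j}(z_j-z_i)(y_j-y_i)}{1!\,2!\cdots(k-1)!}\,\mathcal J_k(z,y),\qquad\mathcal J_k(z,y)=E\exp\sum_{i,j}z_i|U_{ij}|^2y_j .$$

Put $u_0=u$, $\mathbf z=(z_1,\dots,z_k)$ and $\mathbf u=(u_1,\dots,u_k)$. By Cramer's rule,
$$v(u)=\det[e^{z_iu_j}]_{0\le i,j\le k}\Big/\det[e^{z_iu_j}]_{1\le i,j\le k}.$$
So the stated identity holds with $e^\sigma=\mathcal J_{k+1}((z_0,\mathbf z),(u_0,\mathbf u))/\mathcal J_k(\mathbf z,\mathbf u)$.

Let $A=U\,\mathrm{diag}(u_0,\dots,u_k)\,U^*$, with $U$ Haar distributed of size $k+1$. Let $y_1\le\dots\le y_k$ be the eigenvalues of $A$ with row and column $0$ removed. The law of $A$ is invariant under unitary changes of the last $k$ coordinates, and these leave $A_{00}$ fixed. Hence
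$$\mathcal J_{k+1}=E\big[e^{z_0A_{00}}\mathcal J_k(\mathbf z,y)\big].$$

Since $A_{00}$ and $0$ lie in $I$, we have $|z_0A_{00}|\le\Lambda\ell$. Arrange $u_0,\dots,u_k$ as $x_0\le\dots\le x_k$. By Cauchy's interlacing theorem $y_j\in[x_{j-1},x_j]$, and $u_j$ lies in the same interval. Thus $\sum_j|y_j-u_j|\le\ell$.

Finally, $|\partial_{y_j}\ln\mathcal J_k|\le\Lambda$, because the columns of $U$ are unit vectors. So $\mathcal J_k(\mathbf z,y)/\mathcal J_k(\mathbf z,\mathbf u)$ lies between $e^{-\Lambda\ell}$ and $e^{\Lambda\ell}$. ∎

**Proposition 4.2**

*For such $z_0,\dots,z_k$, the distance of $e^{z_0u}$ from the span of $e^{z_1u},\dots,e^{z_ku}$, in $L^1(I)$ and in $L^\infty(I)$, is*
$$\asymp\frac{(\ell/4)^k}{k!}\prod_{i=1}^k|z_0-z_i| ,$$
*with constants that depend only on $\Lambda$ and $\ell$.*

**Proof**

At the Chebyshev nodes, $\prod|u-u_i|\le2(\ell/4)^k$ on $I$. With Proposition 4.1 this gives both upper bounds.

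For the lower bounds we use two classical facts [7, Chapter 3]. The exponentials form a Chebyshev system, so the residual of a best $L^1$ approximation has at least $k$ distinct zeros. By the Korkin–Zolotarev theorem, $\int_I\prod|u-u_i|\,du\ge\ell(\ell/4)^k$ for all nodes. Proposition 4.1 then gives the $L^1$ lower bound, which implies the $L^\infty$ one. ∎

**Theorem 4.3**

*Let $|q_i|\le\Lambda$ for all $i$. If $\alpha>0$, suppose that $1-\alpha$ is one of the orders. Then, for large $n$ and $m\le n^{\varepsilon_0/3}$,*

$$\mathcal R_n(\mathbf q)\asymp r_n\,\frac{(\ell/4)^m}{(m+2-d)!}\prod_{i=1}^m|1+\alpha-q_i| .$$

*The constants and the threshold for $n$ may depend on $\Lambda$, but not otherwise on the orders or on their number.*

**Proof**

For large $n$ we have $N\le n^{\varepsilon_0}$, so (2) applies. If $1+\alpha$ is one of the orders, both sides vanish. Assume it is not. Multiplying by $t^d$ and substituting $t=e^u$ change the norms only by constant factors.

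Let $d=2$. By (1), $t^2\phi''$ is a nonzero constant times $e^{(1+\alpha)u}$, modulo the span of the $e^{q_iu}$. Apply Proposition 4.2 with $k=m$ and $z_0=1+\alpha$.

Let $d=1$. The approximating space now also contains $e^u$, so $k=m+1$. Modulo this space, $t\phi'$ is a nonzero constant times $e^{(1+\alpha)u}$ if $\alpha>0$, and Proposition 4.2 applies again. If $\alpha=0$, it is $-ue^u$. In that case apply the proposition to $(e^{z_0u}-e^u)/(z_0-1)$ and let $z_0\to1$. ∎

## 5 The risk for integer orders

Put $\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$. For integer orders the gain is geometric rather than factorial.

**Theorem 5.1**

*For large $n$ and $0\le m\le n^{\varepsilon_0/3}$,*
$$\mathcal R_n(2,3,\dots,m+1)\asymp r_n\,(m+1)^{\alpha+d-2}\rho^{-m}.$$

**Proof**

Again $N\le n^{\varepsilon_0}$. Here $\mathcal E_\kappa$ is the distance of $\phi^{(d)}$ from the polynomials of degree less than $m+2-d$. We estimate it by the classical expansion in Chebyshev polynomials.

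Parametrize $[a,b]$ by $t=t_0|1-e^{i\theta}/\rho|^2$, $0\le\theta\le\pi$, where $t_0=(\sqrt a+\sqrt b)^2/4$. For $\sigma>0$, let $c_j=\Gamma(j+\sigma)/(\Gamma(\sigma)j!)$. By the binomial series and dominated convergence, the $k$th cosine coefficient of $t^{-\sigma}$ is
$$2t_0^{-\sigma}\rho^{-k}\sum_{j\ge0}c_{k+j}c_j\rho^{-2j}\sim C_\sigma k^{\sigma-1}\rho^{-k},\qquad C_\sigma>0.$$

By (1), the cosine coefficients of $-\phi''$ satisfy $A_k\sim Ck^\alpha\rho^{-k}$. Those of $\phi'$ equal $t_0(A_{k-1}-A_{k+1})/(\rho k)$ for $k\ge2$. So the coefficients $F_k$ of $F=(-1)^{d-1}\phi^{(d)}$ satisfy $F_k\sim Ck^{\alpha+d-2}\rho^{-k}$.

Truncating the series shows that the $L^\infty$ distance of $F$ from the polynomials of degree less than $k$ is at most $C(k+1)^{\alpha+d-2}\rho^{-k}$.

The function $\sin((k+1)\theta)$ is bounded by one and is orthogonal to these polynomials with respect to $dt=2t_0\rho^{-1}\sin\theta\,d\theta$. For $k\ge1$ its integral against $F$ is a fixed multiple of $F_k-F_{k+2}$, and $F_k-F_{k+2}\sim(1-\rho^{-2})F_k$. This gives the matching $L^1$ bound for large $k$. For the finitely many remaining $k$ the distance is positive, since $F$ is not a polynomial. Now apply (2). ∎

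**Corollary 5.2**

*Let $0<\alpha<1$ and $s<p/4$, and put $\zeta=\frac{p-4s}{2(p+4s)}$. Let $m_n$ be the least $m$ for which $\mathcal R_n(q_1,\dots,q_m)\le n^{-1/2}$.*

*(a) If $q_1=1-\alpha$ and $q_2,q_3,\dots$ are any further distinct orders in $(0,1)$, then $m_n\sim\zeta\ln n/\ln\ln n$.*

*(b) If $q_i=i+1$, then $m_n\sim\zeta\ln n/\ln\rho$.*

**Proof**

We have $r_n=n^{\zeta-1/2}$. In case (a), $\alpha<|1+\alpha-q_i|<2$, so Theorem 4.3 gives $\mathcal R_n=r_n\exp(-m\ln m+O(m))$. In case (b), Theorem 5.1 gives $\mathcal R_n=r_n\exp(-m\ln\rho+O(\ln(m+2)))$. ∎

## 6 Densities that may vanish

Without a positive lower bound on $f$, the oracle of [6] does change the rate. The lower bound below uses moment matching at low density levels, as Han et al. [8] did for Shannon entropy.

**Proposition 6.1**

*Let $0<\alpha<1$ and $0<s\le1$. Replace $a$ by $0$ in the definition of $\mathcal F$, and let $L$ be large enough. If $I_{1-\alpha}(f)$ is known, the minimax risk is at most $Cn^{-s/(s+p)}$. With no oracle it is at least $c_\varepsilon n^{-(1-\alpha)s/(s+p)-\varepsilon}$, for every $\varepsilon>0$ and all large $n$.*

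**Proof**

With the oracle it suffices to estimate $I_{1+\alpha}(f)$. Use $\int\hat f^{1+\alpha}$, where $\hat f$ is the histogram with cubes of side $h\asymp n^{-1/(s+p)}$. Put $\bar f=E\hat f$ and $k_n=nh^p\asymp h^{-s}$.

Replacing $f$ by $\bar f$ costs $Ch^s$. The linear term $\int\bar f^\alpha(\hat f-\bar f)$ has standard deviation at most $Cn^{-1/2}\le Ch^s$. The Taylor remainder at a point is at most
$$C\min\{\bar f^{\alpha-1}(\hat f-\bar f)^2,\ |\hat f-\bar f|^{1+\alpha}\}.$$
With $\lambda=k_n\bar f$, we have $E(\hat f-\bar f)^4\le C(\lambda+\lambda^2)/k_n^4$. Use the first bound when $\lambda\ge1$ and the second when $\lambda<1$. In both cases the remainder has $L^2$ norm at most $C/k_n$. This proves the upper bound.

For the lower bound, fix a smooth density $f_0\le b$ that vanishes on a cube $Q_0$, and an integer $j\ge2$. Divide $Q_0$ into cells of side $h\asymp n^{-(1+\varepsilon)/(s+p)}$. In each cell place $j$ disjoint translates of one smooth nonnegative bump, scaled to the cell, with heights
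$$\delta\big(2-\cos(\theta+2\pi(i+U)/j)\big),\qquad i=1,\dots,j .$$
Here $\delta=c_jh^s$ with $c_j$ small, and $U$ is uniform on $\{1,\dots,j\}$, independently for each cell. The mass of a cell depends on neither $\theta$ nor $U$. Adding a fixed multiple of $f_0$ therefore gives a density in the class.

The joint density of fewer than $j$ points in a cell is a trigonometric polynomial of degree less than $j$ in $\theta+2\pi U/j$. Its average over $U$ does not depend on $\theta$. So the mixtures for two values of $\theta$ agree unless some cell contains at least $j$ points. This event has probability at most $h^{-p}(C_jn\delta h^p)^j$, which tends to zero if $j$ is large in terms of $\varepsilon$.

Up to a term free of $\theta$, the entropy equals $c\,\delta^{1-\alpha}G(\theta)+O(\delta^{1+\alpha})$ for every choice of the shifts, where
$$G(\theta)=\sum_{i=1}^j\big(2-\cos(\theta+2\pi i/j)\big)^{1-\alpha}.$$
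In the binomial series of $(2-\cos\theta)^{1-\alpha}$, every positive power of $\cos\theta$ has a negative coefficient. Hence the $j$th cosine coefficient of $G$ is negative, and $G$ is not constant. Two suitable values of $\theta$ give an entropy gap $c\,\delta^{1-\alpha}$, and the testing argument of Theorem 3.2 completes the proof. ∎

## 7 Conclusions

For Hölder densities bounded away from zero, under the conditions of (2), the risk with oracle values lies between the usual minimax rate times an $L^1$ approximation error and that rate times the corresponding $L^\infty$ error. We evaluated it within constant factors for consecutive integer orders, and for bounded orders that include $1-\alpha$ when $\alpha>0$.

On this class, no estimator can obtain a better rate from the value $E[f(X)^{-\alpha}]$ used in [6]. For $0<\alpha<1$ and $s<p/4$, reaching the error $n^{-1/2}$ takes asymptotically $\zeta\ln n/\ln\ln n$ values $I_q$ with $0<q<1$, starting from that one.

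The exact risk for densities that may vanish, and the effect of choosing the orders from the sample, are not determined here.
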